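\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\title{Weight enumerators determine the ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a finite ring is determined up to isomorphism by the set of Hamming weight enumerators of its linear codes. In fact, every finite ring $R$ has a single linear code whose enumerator occurs over no other ring of order $|R|$. More generally, we determine when all Hamming weight enumerators over a faithful finite module occur over another finite module. It follows that $R$ is Frobenius if and only if every linear code over $R$ has a formal dual that is linear over some ring of order $|R|$. We also show that the distributions of a unit-invariant weight are all proportional to Hamming weight distributions of linear codes over a given module only when there is a linear Gray map. Finally, for suitable weights on the coordinate positions, every finite commutative chain ring has a code whose minimum homogeneous distance exceeds that of all equally large linear codes over the other commutative chain rings with the same residue field and nilpotency index.
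\end{abstract}

\section{Introduction}

The MacWilliams identity \cite{Mac} holds for linear codes over every finite Frobenius ring $R$ \cite{Wood99}, and it uses very little information about $R$. For the Hamming weight enumerator, only $|R|$ enters. For the symmetrized weight enumerator over a commutative Frobenius ring, Tang \cite[Theorem 10]{Tang} recently showed that the identity can be assembled from the inclusions, annihilation relations and cardinalities of the principal ideals. In particular, commutative chain rings with the same residue field and nilpotency index, such as $\ZZ_{p^\nu}$ and $\FF_p[u]/\langle u^\nu\rangle$, have one and the same identity \cite[Corollary 12]{Tang}. This raises the question of whether the codes see more of the ring than the identity does: when do two rings have the same weight enumerators? It is one precise form of a question that has motivated the subject since \cite{HKCSS}, namely whether a new ring provides new codes.

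Some pairs of rings can be separated by exceptional objects. Certain $\ZZ_4$-linear codes have Gray images better than all binary linear codes; see \cite{BT,HKCSS} and the list in \cite{KWZ}. Hyperovals in projective Hjelmslev planes separate certain chain rings of even order \cite{HL}. On the other hand, when rings are compared by the networks that they solve, non-isomorphic rings can be indistinguishable \cite[Theorem 2.9]{CZ}. We know of no earlier general result for weight enumerators.

This paper answers the question for all finite rings, commutative or not, and for module alphabets. Let $A$ be a faithful finite $R$-module. Our main result, Theorem~\ref{thm:main}, provides one linear code over $A$ with the following property. If its Hamming weight enumerator is that of a linear code over a finite $S$-module $B$, then there is a ring homomorphism $S\to R$ under which $A$ becomes a submodule of $B$. Thus restriction of scalars and enlargement of the alphabet account for every inclusion between sets of Hamming weight enumerators. In particular, one polynomial distinguishes $R$ from all other rings of the same order (Corollary~\ref{cor:ring}).

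The difficulty is that an enumerator records neither the supports of the codewords nor their addition. We design a weight distribution which forces prescribed sets of words to be submodules, whatever the module structure may be, and then read off the ring from these submodules. The second step is in the spirit of the coordinatization theorems of von Staudt and von Neumann \cite{vN}. The first step uses two familiar devices: prescribing weights through column multiplicities, as in \cite{SZSC,Wood26}, and Schoenberg's functions of negative type; see \cite{DL}. Its main point is that a block of columns of large rank has Fourier coefficients too small to be cancelled effectively by blocks of smaller rank.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:app} gives three applications. The first concerns ring alphabets. The second is a converse of the MacWilliams theorem. It is known that annihilators have the expected size only over Frobenius rings \cite{Hon,Wood09}. We show that over any other finite ring $R$, some code has a MacWilliams transform that enumerates no linear code over any ring of order $|R|$ (Theorem~\ref{thm:frob}). The third is a converse of the Gray map construction for unit-invariant weights, when the target has the Hamming weight or is a module over a local ring with a unit-invariant weight of negative type (Theorem~\ref{thm:gray}).

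In Section~\ref{sec:dist} we pass from enumerators to minimum distances. Among the commutative chain rings with given residue field and nilpotency index, each one is strictly the best for some code size and some position-weighted homogeneous metric. If its characteristic is not prime, it also yields a better-than-linear code in a position-weighted Hamming metric (Theorem~\ref{thm:opt}). The position weights are essential to our proof, and we make no claim about unweighted minimum distances. All the codes that we construct are very long.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear codes over finite modules}

All rings are finite with $1\neq0$, ring homomorphisms preserve $1$, and modules are finite left modules unless stated otherwise. The group of units of $R$ is $R^\times$. An $R$-module $A$ is \emph{faithful} if $rA=0$ implies $r=0$. For a ring homomorphism $\varphi:S\to R$, we write $A_\varphi$ for the $S$-module $A$ with action $s\cdot a:=\varphi(s)a$.

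A \emph{linear code} of length $n$ over $A$ is a submodule $C\subseteq A^n$. Its \emph{Hamming weight enumerator} is
\[
W_C(x,y):=\sum_{c\in C}x^{n-\wt(c)}y^{\wt(c)},
\]
where $\wt(c)$ is the number of nonzero entries of $c$. Let $\WW(R,A)$ be the set of these polynomials for all linear codes over $A$ of all lengths, and let $\WW(R):=\WW(R,R)$.

\subsection{Characters and the MacWilliams transform}

For a finite abelian group $G$, let $\widehat G$ be its group of complex characters. For a subgroup $N$, let $N^\perp\subseteq\widehat G$ consist of the characters that are trivial on $N$, so that $|N^\perp|=|G|/|N|$. If $A$ is a left $R$-module, then $\widehat A$ is a right $R$-module via $(\chi r)(a):=\chi(ra)$, and $C^\perp$ is a right submodule of $\widehat A^{\,n}$ for each linear code $C\subseteq A^n$. The \emph{MacWilliams transform} of $W_C$ is
\[
W_C^*(x,y):=\frac1{|C|}W_C\big(x+(|A|-1)y,\;x-y\big).
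\]
For a fixed alphabet size this operation is an involution. We use the following standard facts.

\begin{theorem}\label{thm:known}
{\rm(i) \cite{Del}} For every subgroup $C\subseteq A^n$, we have $W_{C^\perp}=W_C^*$.

{\rm(ii) \cite[Theorem 3.10]{Wood99}} A finite ring $R$ is Frobenius if and only if $\widehat R\cong R$ as right $R$-modules, and this holds if and only if $\widehat R\cong R$ as left $R$-modules.
\end{theorem}

\subsection{Weights and functions of negative type}

A \emph{weight} on $A$ is a function $w:A\to\mathbb Q$ with $w(0)=0$ and $w(a)>0$ for $a\ne0$. It is extended additively to $A^n$. It is \emph{unit-invariant} if $w(ua)=w(a)$ for all $u\in R^\times$ and $a\in A$. The \emph{$w$-distribution} of a code $C$ is the multiset of the numbers $w(c)$ for $c\in C$. Over a commutative Frobenius ring, the distribution of a unit-invariant weight is obtained by specializing the symmetrized weight enumerator.

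Let $G$ be a finite abelian group, and let $f:G\to\mathbb R$ satisfy $f(0)=0$. Write $\bar f$ for the mean of $f$. By Fourier inversion, $f$ has a unique expansion
\begin{equation}\label{eq:fourier}
f=\sum_{\chi\neq1}\eta_f(\chi)(1-\chi),\qquad\text{where}\quad \eta_f(\chi)=-\frac1{|G|}\sum_{x\in G}f(x)\overline{\chi(x)}.
\end{equation}
If $f$ is constant on the cosets of a subgroup $N$, then $\eta_f$ vanishes outside $N^\perp$. We say that $f$ is of \emph{negative type} if $\eta_f(\chi)$ is real and non-negative for every $\chi\ne1$. This property is preserved by non-negative linear combinations and by composition with group homomorphisms.

\begin{lem}\label{lem:neg}
If $f$ is of negative type, then $0\le f\le2\bar f$, and for all $x,x'\in G$,
\[
\big|\sqrt{f(x+x')}-\sqrt{f(x)}\big|\le\sqrt{f(x')}.
\]
\end{lem}
\begin{proof}
Taking real parts in (\ref{eq:fourier}) gives $f(x)=\frac12\sum_\chi\eta_f(\chi)|1-\chi(x)|^2$, and averaging gives $\bar f=\sum_\chi\eta_f(\chi)$. The first claim follows. The second is the Euclidean triangle inequality, since $|\chi(x+x')-\chi(x)|=|1-\chi(x')|$.
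\end{proof}

For a subgroup $N$, let $h_N$ be the indicator function of $G\setminus N$. It is of negative type, since
\begin{equation}\label{eq:hN}
h_N=\frac1{|N^\perp|}\sum_{\chi\in N^\perp}(1-\chi).
\end{equation}
For a second example, let $R$ be a commutative chain ring with maximal ideal $\gamma R$, nilpotency index $\nu$ and residue field $\FF_q$. Let $\chi$ be a generating character, that is, a generator of the module $\widehat R$. The \emph{homogeneous weight} of $R$ is
\begin{equation}\label{eq:hom}
\omega(r):=\frac1{|R^\times|}\sum_{u\in R^\times}\big(1-\chi(ur)\big)=
\begin{cases}0,&\text{if }r=0;\\ q/(q-1),&\text{if }0\neq r\in\gamma^{\nu-1}R;\\ 1,&\text{otherwise.}\end{cases}
\end{equation}
See \cite{Hon}, or the last column of the matrix in \cite[Corollary 12]{Tang}. This weight is unit-invariant and of negative type.

We call a function $f$ on an $S$-module $G$ \emph{admissible} if at least one of the following holds:
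\begin{itemize}
\item[(H)] $f$ is a non-negative linear combination of functions $h_N$, where each $N$ is an $S$-submodule;
\item[(U)] $S$ is local, $f$ is of negative type, and $f(ux)=f(x)$ for all $u\in S^\times$ and $x\in G$.
\end{itemize}
In both cases $f$ is of negative type. The Hamming weight on a linear code over any $S$-module satisfies (H), with $N$ running through the kernels of the coordinates.

\section{Reconstruction of the ring from a weight enumerator}\label{sec:main}

Throughout this section, fix a ring $R$, a faithful $R$-module $A$ and a unit-invariant weight $w$ on $A$. We will consider different module structures on the same set; they are always required to have the same zero element.

We first construct a family of submodules that determines $R$. Let $F$ be the $R$-module of all functions $A^2\to A$ of the form
\[
(a,b)\mapsto ra+sb+t\qquad(r,s\in R,\ t\in A).
\]
Let $V$ be the disjoint union of two copies of $A^2$, and regard $M:=F\times F$ as a submodule of $A^V$. List the maps
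\[
y\mapsto y_v\quad\text{and}\quad y\mapsto y_v-y_{v'}\qquad(v,v'\in V,\ v\ne v')
\]
from $M$ to $A$ as $\lambda_0,\dots,\lambda_h$, in such a way that $\lambda_0(y)=y_{v_0}$ for some $v_0$ in the second copy of $A^2$. Let $T\subseteq M$ be the set of constant words, so that $|T|=|A|$.

\begin{lem}\label{lem:coord}
Suppose that the set $M$ carries a module structure over a ring $S$ in which the sets $\ker\lambda_0,\dots,\ker\lambda_h$ are submodules. Then $T$ is an $S$-submodule, and there are a ring homomorphism $\varphi:S\to R$ and an $S$-isomorphism $\theta:A_\varphi\to T$. If, moreover, $w\circ\lambda_0$ is constant on the cosets of $\ker\lambda_0$ in this structure, then $w(\lambda_0\theta(a))=w(a)$ for all $a\in A$.
\end{lem}
\begin{proof}
Write $\boxplus$ and $*$ for the operations of the $S$-module. By assumption, the sets
\[
N_v:=\{y\in M:y_v=0\}\quad\text{and}\quad N_{vv'}:=\{y\in M:y_v=y_{v'}\}
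\]
are $S$-submodules, and hence so is $T=\bigcap N_{vv'}$. Counting in the original $R$-module gives
\[
T\cap N_v=\{0\},\qquad |M|=|T|\,|N_v|,\qquad |N_{vv'}|=|T|\,|N_v\cap N_{v'}|.
\]
These are statements about sets. Therefore $M=T\boxplus N_v$ and $N_{vv'}=T\boxplus(N_v\cap N_{v'})$, and both sums are direct. Let $\pi_v:M\to T$ be the $S$-linear projection with kernel $N_v$. Then
\[
\pi_v(y)=0\iff y_v=0,\qquad \pi_v(y)=\pi_{v'}(y)\iff y_v=y_{v'}.
\]
Say that two words have the same \emph{pattern} if they have the same zero positions and the same pairs of equal entries. We have shown that $\pi:=(\pi_v)_{v\in V}:M\to T^V$ is an injective $S$-linear map that preserves patterns. The sets $F\times0$ and $0\times F$ are intersections of sets $N_v$. Their images are therefore $F_1\times0$ and $0\times F_2$, where $F_1$ and $F_2$ are $S$-submodules of $T^{A^2}$ of order $|F|$. By counting, $\pi(M)=F_1\times F_2$.

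Let $p(a,b):=a$ and $p'(a,b):=b$, and let $g\in F$. Since $p$ takes every value in $A$, a word over $A$ or over $T$ has the pattern of $(p,g)$ exactly when it equals $(\theta\circ p,\theta\circ g)$ for a bijection $\theta$ from $A$ to the alphabet with $\theta(0)=0$. This bijection is unique. If such a word lies in $M$, then $\theta\circ p\in F$ forces $\theta(a)=ra$ for some $r\in R$. Some power of $r$ acts as the identity on the faithful module $A$, so $r$ is a unit. Hence the words of $M$ with the pattern of $(p,g)$ are exactly the $|R^\times|$ words $(up,ug)$ with $u\in R^\times$. Consequently, $F_1\times F_2$ also contains exactly $|R^\times|$ words with this pattern.

Let $\Theta$ be the set of bijections $\theta:A\to T$ with $\theta(0)=0$ and $\theta\circ p\in F_1$. The preceding count says that
\[
|\{\theta\in\Theta:\theta\circ g\in F_2\}|=|R^\times|\qquad\text{for every }g\in F.
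\]
Taking $g=0$ gives $|\Theta|=|R^\times|$. Hence $\theta\circ g\in F_2$ for all $\theta\in\Theta$ and all $g\in F$. Fix $\theta\in\Theta$. Since $|F_2|=|F|$, we obtain
\[
F_2=\{\theta\circ g:g\in F\}.
\]
As $F_2$ contains $(\theta\circ p)\boxplus(\theta\circ p')$, there are $r,s,t$ with $\theta(a)\boxplus\theta(b)=\theta(ra+sb+t)$ for all $a,b\in A$. Setting $a=b=0$, then $b=0$, and then $a=0$ gives $t=0$, $ra=a$ and $sb=b$. Thus $\theta$ is additive. Similarly, for $\sigma\in S$ we have $\sigma*(\theta\circ p)\in F_2$, so there is $\varphi(\sigma)\in R$ with
\[
\sigma*\theta(a)=\theta(\varphi(\sigma)a)\qquad\text{for all }a\in A.
\]
Since $A$ is faithful, $\varphi(\sigma)$ is unique, and the module axioms show that $\varphi$ is a ring homomorphism.

For the last claim, let $g$ be the constant function $a$. Then $(\theta\circ p,\theta\circ g)=\pi(y)$ for some $y=(up,ug)$ with $u\in R^\times$. Thus $\theta(a)=\pi_{v_0}(y)$ lies in the same coset of $\ker\lambda_0$ as $y$, and $w(\lambda_0\theta(a))=w(\lambda_0y)=w(ua)=w(a)$.
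\end{proof}

We now encode the kernels of the $\lambda_i$ in a single weight distribution. For each additive subgroup of $A$, take the square root of the mean of $w$ on that subgroup. Let $\Delta>0$ be the least difference between two distinct numbers so obtained; note that $0$ is one of these numbers. Let $w_{\max}$ be the maximum of $w$. Choose integers $0=e_0<e_1<\dots<e_{h+1}$ successively so that
\begin{equation}\label{eq:ei}
2w_{\max}\,|M|\,|A|^{e_{i-1}+1}\Big(1-\frac1{|A|}\Big)^{e_i}<\frac{\Delta^2}{9}\qquad(1\le i\le h+1).
\end{equation}
Put $E:=M\oplus A^{e_{h+1}}$ and $\lambda_{h+1}:=0$. For $x=(y,z)\in E$, define $f_0(x):=w(\lambda_0y)$ and
\begin{equation}\label{eq:fi}
f_i(x):=\frac1{|A|^{e_i+1}}\sum_{k_0,\dots,k_{e_i}=0}^{|A|-1}w\big(k_0\lambda_iy+k_1z_1+\dots+k_{e_i}z_{e_i}\big)\qquad(1\le i\le h+1).
\end{equation}
For $i\geq1$, the value $f_i(x)$ is the mean of $w$ on the subgroup generated by $\lambda_iy,z_1,\dots,z_{e_i}$. For every $i\ge0$, the zero set of $f_i$ is
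\[
K_i:=\{(y,z)\in E:\lambda_iy=0,\ z_1=\dots=z_{e_i}=0\}.
\]
Finally, for $\eps>0$, put $f^\eps:=\sum_{i=0}^{h+1}\eps^if_i$.

\begin{lem}\label{lem:rigid}
There is $\eps_0>0$, depending only on the construction above, with the following property. Let $0<\eps<\eps_0$, let $S$ be any ring, and let $G$ be an $S$-module with underlying set $E$ on which $f^\eps$ is admissible. Then every $K_i$ is a submodule of $G$, and $f_i$ is constant on the cosets of $K_i$ in $G$.
\end{lem}
\begin{proof}
For each abelian group structure on the set $E$ and each of its characters $\chi\neq1$, form the polynomial $P_\chi(t):=\sum_i\eta_{f_i}(\chi)t^i$. Consider the real and imaginary parts of all these polynomials, together with the polynomials $\sum_i(f_i(x)-f_i(x'))t^i$ for $x,x'\in E$. The nonzero ones form a finite set $\mathcal Q$. Choose $\eps_0$ so that, for all $0<\eps<\eps_0$ and $Q,Q'\in\mathcal Q$:
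\begin{itemize}
\item[(E1)] $Q(\eps)$ is nonzero and has the sign of the lowest nonzero coefficient of $Q$;
\item[(E2)] $|Q'(\eps)|<2^{-|E|}|Q(\eps)|$ whenever $Q'$ vanishes at $0$ to a higher order than $Q$.
\end{itemize}
Write $f:=f^\eps$. From now on, all sums, subgroups and characters refer to $G$. For $\chi\neq1$, the number $\eta_f(\chi)=P_\chi(\eps)$ is real and non-negative. By (E1), all the numbers $\eta_{f_i}(\chi)$ are real, and the first nonzero one, if any, is positive.

We prove by induction on $i$ that $K_i$ is a submodule on whose cosets $f_i$ is constant. Assume this for all indices less than $i$. Put $Y:=(K_0\cap\dots\cap K_{i-1})^\perp$, with $Y=\{1\}$ if $i=0$. For $j<i$, the function $\eta_{f_j}$ vanishes outside $K_j^\perp\subseteq Y$. Hence $\eta_{f_i}(\chi)\ge0$ for all $\chi\notin Y$. Define
\[
X:=\{\chi\notin Y:\eta_{f_i}(\chi)>0\},\qquad g:=\sum_{\chi\in X}\eta_{f_i}(\chi)(1-\chi).
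\]
Since $\chi$ and $\overline\chi$ have the same coefficient, $g$ is real, and so it is of negative type. We claim that
\begin{equation}\label{eq:claim}
f_i(x+x')=f_i(x)\quad\text{for all }x\in G,\ x'\in K_i,\qquad\text{and}\qquad g^{-1}(0)\subseteq K_i.
\end{equation}
If $i=0$, then $g=f_0$, and (\ref{eq:claim}) follows from Lemma~\ref{lem:neg}.

Let $i\geq1$. If every element of $A$ occurs among $z_1,\dots,z_{e_i}$, then $f_i(y,z)$ equals the mean $\bar w$ of $w$ on $A$. Hence $f_i-\bar w$ is nonzero on a proportion at most $|A|(1-1/|A|)^{e_i}$ of the set $E$. This count does not involve the group structure, and it gives
\[
|\eta_{f_i}(\chi)|\le w_{\max}|A|\Big(1-\frac1{|A|}\Big)^{e_i}\qquad\text{for every }\chi\ne1.
\]
Moreover, $K_0\cap\dots\cap K_{i-1}$ contains every $(0,z)$ with $z_1=\dots=z_{e_{i-1}}=0$, so $|Y|\le|M|\,|A|^{e_{i-1}}$. The expansions of $f_i$ and $g$ differ only at characters in $Y$. By (\ref{eq:ei}), we get $|f_i-g|<\Delta^2/9$, and therefore
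\begin{equation}\label{eq:close}
\big|\sqrt{f_i}-\sqrt g\big|<\Delta/3\qquad\text{everywhere on }G.
\end{equation}
If $x'\in K_i$, then $\sqrt{g(x')}<\Delta/3$. Lemma~\ref{lem:neg} applied to $g$, together with (\ref{eq:close}) at $x$ and at $x+x'$, gives
\[
\big|\sqrt{f_i(x+x')}-\sqrt{f_i(x)}\big|<\Delta.
\]
By the definition of $\Delta$, the two values are equal. Likewise, $g(x)=0$ implies $\sqrt{f_i(x)}<\Delta$ and hence $f_i(x)=0$. This proves (\ref{eq:claim}).

By (\ref{eq:claim}), the set $K_i$ is closed under addition, so it is a subgroup, and $f_i$ is constant on its cosets. In particular $X\subseteq K_i^\perp$. The second part of (\ref{eq:claim}) now gives
\begin{equation}\label{eq:Ki}
K_i=\bigcap_{\chi\in X}\ker\chi.
\end{equation}
It remains to show that $K_i$ is a submodule.

Suppose that (U) holds. By (E1), $f(x)=f(x')$ implies $f_i(x)=f_i(x')$, so $K_i$ is invariant under $S^\times$. In a local ring, every non-unit $s$ is the difference $(1+s)-1$ of two units. Hence $K_i$ is a submodule.

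Suppose that (H) holds, say $f=\sum_N\mu_Nh_N$ with $\mu_N\ge0$ and $N$ ranging over the submodules of $G$. Let $\chi\in X$, so that $P_\chi$ vanishes at $0$ to order exactly $i$. By (\ref{eq:hN}),
\[
\eta_f(\chi)=\sum_{N:\ \chi\in N^\perp}\frac{\mu_N}{|N^\perp|}.
\]
There are at most $2^{|E|}$ terms. Let $N$ give the largest one. Then every nontrivial $\chi'\in N^\perp$ satisfies $\eta_f(\chi')\ge2^{-|E|}\eta_f(\chi)>0$. By (E2), we have $\eta_{f_j}(\chi')\ne0$ for some $j\le i$. Thus $N^\perp\subseteq Y\cup K_i^\perp$. A subgroup contained in the union of two subgroups is contained in one of them, and $\chi\notin Y$. Hence $N^\perp\subseteq K_i^\perp$, so that $K_i\subseteq N\subseteq\ker\chi$. By (\ref{eq:Ki}), $K_i$ is the intersection of these submodules $N$ as $\chi$ ranges over $X$. This completes the induction.
\end{proof}

The two lemmas combine as follows.

\begin{prop}\label{prop:key}
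Let $0<\eps<\eps_0$, and let $G$ be an $S$-module with underlying set $E$ on which $f^\eps$ is admissible. Then there are a ring homomorphism $\varphi:S\to R$ and an injective $S$-linear map $\theta:A_\varphi\to G$ such that
\[
G=\theta(A)\oplus K_0\quad\text{as $S$-modules,}\qquad\text{and}\qquad f_0\circ\theta=w.
\]
\end{prop}
\begin{proof}
By Lemma~\ref{lem:rigid}, the sets $K_{h+1}=M$ and $K_i\cap M=\ker\lambda_i$ are submodules of $G$, and $f_0$ is constant on the cosets of $K_0$. Lemma~\ref{lem:coord} gives $\varphi$ and $\theta$ with $\theta(A)=T$ and $f_0\circ\theta=w$. Finally, $T\cap K_0=\{0\}$ and $|T|\,|K_0|=|E|$.
\end{proof}

For an integer $m\geq2$, the function $f^{1/m}$ is a multiple of the weight function of a code. Indeed, put $Z:=m^{h+1}|A|^{e_{h+1}+1}$. Take as coordinates the map $(y,z)\mapsto\lambda_0y$, repeated $Z$ times, and, for $1\le i\le h+1$, each linear map $E\to A$ occurring in (\ref{eq:fi}), repeated $Zm^{-i}|A|^{-e_i-1}$ times. Since $\bigcap_iK_i=\{0\}$, this defines a linear code $C_m\cong E$ over $A$. The codeword of $x\in E$ has $w$-weight $Zf^{1/m}(x)$, and the length of $C_m$ is
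\begin{equation}\label{eq:length}
n=Z(1+\tau),\qquad\text{where}\quad\tau:=\sum_{i=1}^{h+1}m^{-i}<\frac1{m-1}.
\end{equation}
We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $A$ be a faithful finite module over a finite ring $R$. There is a linear code $C_A$ over $A$ such that, for every finite ring $S$ and every finite $S$-module $B$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\WW(R,A)\subseteq\WW(S,B)$;
\item[\rm(b)] $W_{C_A}\in\WW(S,B)$;
\item[\rm(c)] there is a ring homomorphism $\varphi:S\to R$ such that $A_\varphi$ is isomorphic to a submodule of $B$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $w$ be the Hamming weight, choose an integer $m>\max\{1/\eps_0,\,|E|+1\}$, and put $C_A:=C_m$. If (c) holds, then every $R$-submodule of $A^n$ is an $S$-submodule of $A_\varphi^n$, and the embedding into $B^n$ preserves Hamming weights. So (c) implies (a), and (a) clearly implies (b).

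Suppose that $W_D=W_{C_A}$ for a linear code $D$ over $B$. Then $D$ has the length $n$ given in (\ref{eq:length}), and there is a weight-preserving bijection $C_A\to D$. Use it to transport the $S$-module structure of $D$ to the set $E$, and call the resulting module $G$. Let $N_j\subseteq G$ be the kernel of the $j$-th coordinate of $D$. Then $Zf^{1/m}=\sum_{j=1}^nh_{N_j}$, so (H) holds. By Proposition~\ref{prop:key}, we have $G/K_0\cong A_\varphi$ for some $\varphi:S\to R$.

If $x\in K_0$, then its codeword in $D$ has at most $Z\tau$ nonzero entries. If $x\notin K_0$, then its codeword has at least $Z$ nonzero entries, and hence at most $Z\tau$ zero entries. Therefore at most $|E|Z\tau<n$ indices $j$ satisfy $N_j\neq K_0$. Any other coordinate embeds $G/K_0$ in $B$, which proves (c).
\end{proof}

\begin{rem}
Faithfulness is only a normalization, since $R$ may be replaced by its quotient by the annihilator of $A$ without changing the codes. Additive codes over a nonzero finite abelian group $B$ of exponent $e$ are covered by taking $S=\ZZ_e$.
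\end{rem}

\section{Special cases and applications}\label{sec:app}

\subsection{Ring alphabets}

Let $C_R$ be the code of Theorem~\ref{thm:main} for the alphabet $A=R$.

\begin{cor}\label{cor:ring}
Let $R$ and $S$ be finite rings. If $|S|=|R|$ and $W_{C_R}\in\WW(S)$, then $S\cong R$. In particular, $\WW(R)=\WW(S)$ if and only if $R\cong S$.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main} and equality of orders, $R_\varphi\cong S$ as $S$-modules for some $\varphi:S\to R$. Then $R_\varphi$ is faithful, so $\varphi$ is injective and hence bijective. For the last statement, note that the enumerators of length $1$ determine the order of the ring.
\end{proof}

\begin{ex}
Let $p$ be a prime and $\nu\ge2$. The rings $\ZZ_{p^\nu}$ and $\FF_p[u]/\langle u^\nu\rangle$ have the same three matrices $\mathbf Q,\mathbf D,\mathbf A$ in the identity of \cite[Theorem 10]{Tang}. Nevertheless, each has a Hamming weight enumerator that does not occur over the other. The same is then true of the symmetrized weight enumerators and the symmetrized support enumerators of \cite{Tang}, since both specialize to the Hamming weight enumerator.
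\end{ex}

\subsection{Frobenius rings and formal duals}

Let $C$ be a linear code over $R$. We call a code $D$ over an alphabet of size $|R|$ a \emph{formal dual} of $C$ if $W_D=W_C^*$. No other relation between $C$ and $D$ is assumed.

\begin{theorem}\label{thm:frob}
For finite rings $R$ and $S$ of the same order, the following are equivalent:
\begin{itemize}
\item[\rm(a)] every linear code over $R$ has a formal dual that is a linear code over $S$;
\item[\rm(b)] the code $C_R$ has a formal dual that is a linear code over $S$;
\item[\rm(c)] $R$ is Frobenius and $S$ is isomorphic to the opposite ring $R^{\op}$.
\end{itemize}
In particular, $\WW(R)$ is closed under the MacWilliams transform if and only if $R$ is Frobenius and has an anti-automorphism.
\end{theorem}
\begin{proof}
If (c) holds and $C\subseteq R^n$ is linear, then $C^\perp$ is a right submodule of $\widehat R^{\,n}\cong R^n$. It is thus a linear code over $R^{\op}$, and it is a formal dual of $C$ by Theorem~\ref{thm:known}. So (c) implies (a), which implies (b).

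Let $D\subseteq S^n$ be a linear formal dual of $C_R$. Then $D^\perp$ is a linear code over the $S^{\op}$-module $\widehat S$, and $W_{D^\perp}=W_D^*=W_{C_R}$. Since $|\widehat S|=|R|$, Theorem~\ref{thm:main} gives $\varphi:S^{\op}\to R$ with $R_\varphi\cong\widehat S$. Characters separate points, so $\widehat S$ is faithful. Hence $\varphi$ is injective and therefore an isomorphism. It follows that $\widehat S\cong S$ as right $S$-modules. By Theorem~\ref{thm:known}(ii), both $S$ and $R\cong S^{\op}$ are Frobenius.
\end{proof}

\subsection{Gray maps}

A linear Gray map transfers all weight distributions from one alphabet to another, as happens for the Lee weight in \cite[Example 5]{Tang}. Under the hypotheses below, there is no other way to transfer them. Two distributions are \emph{proportional} if one arises from the other by multiplying all weights by a positive constant.

\begin{theorem}\label{thm:gray}
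Let $A$ be a faithful $R$-module with a unit-invariant weight $w$, and let $B$ be an $S$-module with a weight $v$. Assume either that $v$ is the Hamming weight, or that $S$ is local and $v$ is unit-invariant and of negative type. Then the following are equivalent:
\begin{itemize}
\item[\rm(a)] the $w$-distribution of every linear code over $A$ is proportional to the $v$-distribution of some linear code over $B$, of any length;
\item[\rm(b)] there are a ring homomorphism $\varphi:S\to R$, positive integers $\kappa$ and $\ell$, and an $S$-linear map $\Gamma:A_\varphi\to B^\ell$ such that $v(\Gamma(a))=\kappa\,w(a)$ for all $a\in A$.
\end{itemize}
\end{theorem}
\begin{proof}
If (b) holds, apply $\Gamma$ in each coordinate to obtain (a).

Assume (a), and apply it to $C_m$. By transport of structure, we obtain an $S$-module $G_m$ on the set $E$ such that $f^{1/m}$ lies in the convex cone generated by the functions $v\circ\xi$ with $\xi\in\Hom_S(G_m,B)$. By the assumption on $v$, the function $f^{1/m}$ is admissible. There are only finitely many $S$-module structures on $E$, so one of them, say $G$, equals $G_m$ for infinitely many $m$. Proposition~\ref{prop:key} provides $\varphi$ and $\theta$ for $G$.

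A finitely generated cone is closed, and $f^{1/m}\to f_0$ as $m\to\infty$. Hence $f_0=\sum_\xi\mu_\xi\,v\circ\xi$ with $\mu_\xi\geq0$. All these functions are rational-valued, so the $\mu_\xi$ may be chosen rational. Composing with $\theta$ gives $w=\sum_\xi\mu_\xi\,v\circ\xi\circ\theta$. Let $\kappa$ be a common denominator of the $\mu_\xi$, and let $\Gamma$ have $\kappa\mu_\xi$ coordinates equal to $\xi\circ\theta$ for each $\xi$.
\end{proof}

\begin{cor}\label{cor:field}
Let $R$ be a finite ring whose characteristic is not prime, and let $w$ be a unit-invariant weight on $R$. Then some linear code over $R$ has a $w$-distribution that is not proportional to the Hamming weight distribution of any linear code over any finite field.
\end{cor}
\begin{proof}
Take $A=R$ and the code $C_m$ with $m>1/\eps_0$. A linear code over $\FF_q$ with a proportional distribution would give, by Proposition~\ref{prop:key}, a ring homomorphism $\FF_q\to R$. Then $R$ would have prime characteristic.
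\end{proof}

\begin{ex}
Give each of the rings $\ZZ_p,\ZZ_{p^2},\ZZ_{p^3},\dots$ its homogeneous weight (\ref{eq:hom}). There is no ring homomorphism $\ZZ_{p^\nu}\to\ZZ_{p^{\nu+1}}$. By Theorem~\ref{thm:gray}, each ring in this sequence has a weight distribution that is not proportional to any over the preceding ring.
\end{ex}

\section{Extension to minimum distances}\label{sec:dist}

In this section, $R$ is a finite commutative chain ring with maximal ideal $\gamma R$, residue field $\FF_q$ and nilpotency index $\nu$. We write $\omega$ for the homogeneous weight (\ref{eq:hom}) of any commutative chain ring. For a vector $\mathbf m=(m_1,\dots,m_n)$ of positive \emph{position weights}, put
\[
\omega_{\mathbf m}(c):=\sum_{j=1}^nm_j\,\omega(c_j).
\]
Let $d_{\mathbf m}(C)$ be the minimum of $\omega_{\mathbf m}(c-c')$ over distinct $c,c'\in C$. Over $\FF_q$, this is $q/(q-1)$ times the minimum weighted Hamming distance.

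We exchange the roles of the weights of words and the weights of positions. This is the idea of the projective dual of a code \cite{BvE}; see \cite{KZ} for its use over chain rings.

Apply the construction of Section~\ref{sec:main} with $A=R$ and $w=\omega$. Since $F\cong R^3$, the module $E$ is free, say of rank $k$. Fix a rational number $\eps$ with $0<\eps<\eps_0$, and write $f:=f^\eps$. Choose an integer $L>2|E|\bar f$, and put
\[
\delta:=|E|(L+\bar f).
\]

\begin{lem}\label{lem:dual}
Let $O_1,\dots,O_n$ be a partition of $E\setminus\{0\}$ into sets on each of which $f$ is constant, and put $m_j:=|O_j|(L+f(O_j))$. Let $S$ be a commutative chain ring, and let $D\subseteq S^n$ be a linear code with $|D|=|E|$ and $d_{\mathbf m}(D)\ge\delta$. Let $\xi_1,\dots,\xi_n\in G:=\Hom_S(D,S)$ be the coordinate maps. Then every $\xi_j$ is nonzero, and every nonzero $S^\times$-orbit $O\subseteq G$ satisfies
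\begin{equation}\label{eq:orbit}
|O|=\sum_{j:\ \xi_j\in O}|O_j|.
\end{equation}
If each of these sums has only one term, then there is a ring homomorphism $\varphi:S\to R$ such that $R_\varphi$ is isomorphic to a direct summand of $G$.
\end{lem}
\begin{proof}
Let $\chi$ be a generating character of $S$. Since $S\cong\widehat S$, we have $|G|=|D|=|E|$, and the characters of $G$ are exactly the maps $\chi_c(\xi):=\chi(\xi(c))$ for $c\in D$. For $\xi$ in an orbit $O$, including the orbit $\{0\}$, put $\mu(\xi):=|O|^{-1}\sum_{j:\,\xi_j\in O}m_j$. Define $f'(0):=0$ and $f'(\xi):=\mu(\xi)-L$ for $\xi\ne0$. Since $\sum_jm_j=(|E|-1)L+|E|\bar f$, the mean of $f'$ is
\[
\overline{f'}=\bar f-\mu(0)/|E|.
\]
By (\ref{eq:hom}), every nonzero $c\in D$ satisfies
\begin{equation}\label{eq:dualweight}
\omega_{\mathbf m}(c)=\sum_{\xi\in G}\big(L+f'(\xi)\big)\big(1-\chi_c(\xi)\big)=|E|\Big(L+\overline{f'}+\eta_{f'}(\overline{\chi_c})\Big).
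\end{equation}
The left-hand side is at least $\delta$, and $\overline{f'}\le\bar f$. Hence $f'$ is of negative type, and Lemma~\ref{lem:neg} gives $0\le f'\le2\bar f$. From $\overline{f'}\geq0$ we get $\mu(0)\le|E|\bar f<L$. As every $m_j$ is at least $L$, no $\xi_j$ is zero. For a nonzero orbit $O$, the definition of $f'$ gives
\begin{equation}\label{eq:round}
L\Big(|O|-\sum_{j:\ \xi_j\in O}|O_j|\Big)=\sum_{j:\ \xi_j\in O}|O_j|f(O_j)-|O|f'(O).
\end{equation}
The right-hand side is a difference of two numbers in $[0,2|E|\bar f]$, so its absolute value is less than $L$. The integer in parentheses is therefore zero, which proves (\ref{eq:orbit}).

Suppose that each sum in (\ref{eq:orbit}) has one term. Then the orbit $O$ of $\xi_j$ satisfies $|O|=|O_j|$, and $f'(O)=f(O_j)$ by (\ref{eq:round}). So there is a bijection $E\to G$ that fixes zero and carries $f$ to $f'$. The function $f'$ satisfies (U), and Proposition~\ref{prop:key} completes the proof.
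\end{proof}

We also use the Gray map of Greferath and Schmidt \cite{GS}: for a chain ring with residue field $\FF_q$ and nilpotency index $i$, there is a map into $\FF_q^{\,q^{i-1}}$ under which the images of $a$ and $b$ have Hamming distance $(q-1)q^{i-2}\omega(a-b)$. For $i=1$ this is the identity map.

\begin{theorem}\label{thm:opt}
Let $R$ be a finite commutative chain ring with residue field $\FF_q$ and nilpotency index $\nu$. There are a free linear code $C\subseteq R^n$ and positive integer position weights $\mathbf m$ with the following properties.
\begin{itemize}
\item[\rm(i)] Let $S\not\cong R$ be a commutative chain ring with the same $q$ and $\nu$. Then $d_{\mathbf m}(D)<d_{\mathbf m}(C)$ for every linear code $D\subseteq S^n$ with $|D|\ge|C|$.
\item[\rm(ii)] Suppose that the characteristic of $R$ is not prime. Apply to each coordinate of $C$ the Gray map of the ideal in which it takes its values, regarded as a quotient of $R$, and let $C'\subseteq\FF_q^{\,n'}$ be the resulting code. Then there are positive integer position weights $\mathbf m'$ such that $d_{\mathbf m'}(D)<d_{\mathbf m'}(C')$ for every linear code $D\subseteq\FF_q^{\,n'}$ with $|D|\ge|C'|$.
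\end{itemize}
\end{theorem}
\begin{proof}
It suffices to find rational position weights, since denominators can be cleared. Let $O_1,\dots,O_n$ be the nonzero $R^\times$-orbits of $E$, choose $x_j\in O_j$, and put $m_j:=|O_j|(L+f(x_j))$. Define
\[
C:=\{(\xi(x_1),\dots,\xi(x_n)):\xi\in\Hom_R(E,R)\}.
\]
This code is free of rank $k$, so $|C|=|E|$. Let $\chi$ be a generating character of $R$. As in (\ref{eq:dualweight}), the codeword of $\xi\neq0$ has weight $|E|\big(L+\bar f+\eta_f(\overline{\chi\circ\xi})\big)$. On the $R$-module $E$, the function $f$ is a non-negative combination of compositions of $\omega$ with linear maps, so it is of negative type. Hence $d_{\mathbf m}(C)\ge\delta$. In both parts, we may assume $|D|=|E|$ by passing to a term of a composition series of $D$.

(i) Suppose that $d_{\mathbf m}(D)\ge\delta$, and let $G$ be as in Lemma~\ref{lem:dual}. By (\ref{eq:orbit}), $G$ has at most $n$ nonzero orbits. Let $\beta$ generate the maximal ideal of $S$, and let $G[i]$ be the submodule of $G$ annihilated by $\beta^i$. An element with annihilator $\beta^iS$, where $1\le i\le\nu$, has an orbit of size $o_i:=q^i-q^{i-1}$. With the convention $1/o_{\nu+1}:=0$, the number of nonzero orbits is therefore
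\begin{equation}\label{eq:count}
\sum_{i=1}^\nu\frac{|G[i]|-|G[i-1]|}{o_i}=\sum_{i=1}^\nu\big(|G[i]|-1\big)\Big(\frac1{o_i}-\frac1{o_{i+1}}\Big).
\end{equation}
Write $G\cong\bigoplus_aS/\beta^{l_a}S$ with $1\le l_a\le\nu$ and $\sum_al_a=\nu k$. Then
\[
\log_q|G[i]|=\sum_a\min\{i,l_a\}\ \geq\ \sum_a\frac{i\,l_a}{\nu}=ik,
\]
with equality for all $i$ only if $G$ is free. The differences $1/o_i-1/o_{i+1}$ are positive, and (\ref{eq:count}) with $q^{ik}$ in place of $|G[i]|$ counts the $n$ nonzero orbits of $E\cong R^k$. Hence $G$ is free and has exactly $n$ nonzero orbits. Each sum in (\ref{eq:orbit}) then has one term. By Lemma~\ref{lem:dual}, some $R_\varphi$ is a direct summand of a free module over the local ring $S$, and so it is free. Thus $\varphi$ is injective. Since $|S|=|R|$, we get $S\cong R$, a contradiction.

(ii) If $x_j$ has annihilator $\gamma^iR$, then $|O_j|=(q-1)q^{i-1}$, and the values of the $j$-th coordinate of $C$ form the ideal $\gamma^{\nu-i}R\cong R/\gamma^iR$. By (\ref{eq:hom}), this isomorphism preserves $\omega$. The Gray map replaces the coordinate by $q^{i-1}$ coordinates over $\FF_q$. Give each of them the position weight $(q-1)(L+f(x_j))$. Entries $a$ and $b$ then contribute
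\[
(q-1)\big(L+f(x_j)\big)\cdot\frac q{q-1}\cdot(q-1)q^{i-2}\,\omega(a-b)=m_j\,\omega(a-b)
\]
to the distance. Hence $|C'|=|E|$ and $d_{\mathbf m'}(C')=d_{\mathbf m}(C)\geq\delta$.

The weights $\mathbf m'$ are those of Lemma~\ref{lem:dual} for a partition that splits every $O_j$ into sets of size $q-1$. Suppose that a linear code $D$ over $S=\FF_q$ has $d_{\mathbf m'}(D)\ge\delta$. Every nonzero orbit of $G$ has size $q-1$, so each sum in (\ref{eq:orbit}) has one term. The lemma gives a ring homomorphism $\FF_q\to R$, which contradicts the assumption on the characteristic.
\end{proof}

\begin{ex}
Let $p$ be a prime and $\nu\geq2$. For suitable position weights, a code over $\ZZ_{p^\nu}$ has larger minimum homogeneous distance than every linear code of the same length and size over $\FF_p[u]/\langle u^\nu\rangle$. For other position weights, the roles of the two rings are reversed. No bound that uses only the MacWilliams identities of \cite{Tang} can detect either difference, because those identities coincide for the two rings.
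\end{ex}

\begin{thebibliography}{99}

\bibitem{BvE} A.~E. Brouwer and M. van Eupen, The correspondence between projective codes and 2-weight codes, \emph{Des. Codes Cryptogr.} 11 (1997), 261--266.

\bibitem{BT} A.~E. Brouwer and L.~M.~G.~M. Tolhuizen, A sharpening of the Johnson bound for binary linear codes and the nonexistence of linear codes with Preparata parameters, \emph{Des. Codes Cryptogr.} 3 (1993), 95--98.

\bibitem{CZ} J. Connelly and K. Zeger, Linear network coding over rings, Part I: Scalar codes and commutative alphabets, arXiv:1608.01738.

\bibitem{Del} P. Delsarte, Bounds for unrestricted codes, by linear programming, \emph{Philips Res. Rep.} 27 (1972), 272--289.

\bibitem{DL} M.~M. Deza and M. Laurent, \emph{Geometry of Cuts and Metrics}, Springer, 1997.

\bibitem{GS} M. Greferath and S.~E. Schmidt, Gray isometries for finite chain rings and a nonlinear ternary $(36,3^{12},15)$ code, \emph{IEEE Trans. Inform. Theory} 45 (1999), 2522--2524.

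\bibitem{HKCSS} A.~R. Hammons, P.~V. Kumar, A.~R. Calderbank, N.~J.~A. Sloane and P. Sol\'e, The $\ZZ_4$-linearity of Kerdock, Preparata, Goethals, and related codes, \emph{IEEE Trans. Inform. Theory} 40 (1994), 301--319.

\bibitem{Hon} T. Honold, Characterization of finite Frobenius rings, \emph{Arch. Math.} 76 (2001), 406--415.

\bibitem{HL} T. Honold and I. Landjev, On maximal arcs in projective Hjelmslev planes over chain rings of even characteristic, \emph{Finite Fields Appl.} 11 (2005), 292--304.

\bibitem{KWZ} M. Kiermaier, A. Wassermann and J. Zwanzger, New upper bounds on binary linear codes and a $\ZZ_4$-code with a better-than-linear Gray image, arXiv:1503.03394.

\bibitem{KZ} M. Kiermaier and J. Zwanzger, New ring-linear codes from dualization in projective Hjelmslev geometries, \emph{Des. Codes Cryptogr.} 66 (2013), 39--55.

\bibitem{Mac} F.~J. MacWilliams, A theorem on the distribution of weights in a systematic code, \emph{Bell System Tech. J.} 42 (1963), 79--94.

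\bibitem{SZSC} M. Shi, H. Zhu, P. Sol\'e and G.~D. Cohen, How many weights can a linear code have?, arXiv:1802.00148.

\bibitem{Tang} H.~C. Tang, A multiset approach to MacWilliams identities, arXiv:2509.20794.

\bibitem{vN} J. von Neumann, \emph{Continuous Geometry}, Princeton University Press, 1960.

\bibitem{Wood99} J.~A. Wood, Duality for modules over finite rings and applications to coding theory, \emph{Amer. J. Math.} 121 (1999), 555--575.

\bibitem{Wood09} J.~A. Wood, Foundations of linear codes defined over finite modules: the extension theorem and the MacWilliams identities, in \emph{Codes over Rings}, World Scientific, 2009, 124--190.

\bibitem{Wood26} J.~A. Wood, Weights on finite fields and failures of the MacWilliams identities, arXiv:2601.02608.

\end{thebibliography}

\end{document}
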